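# Shuffled Multi-Channel Sparse Signal Recovery at a Rate Independent of the Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ low-pass filtered spike trains are sampled at $N$ instants, and that at each instant the samples are permuted across the channels. Koka, Tsakiris, Muma and Béjar Haro proved unique recovery for $N\ge MK$, where $K$ is the total number of spike locations. For $k$ spikes per channel on disjoint supports, this reads $N\ge M^2k$. We prove that $N\ge 3k+2$ suffices for every $M$, almost every choice of locations, all nonzero weights and all shufflings. This is optimal up to two samples, since for the same locations $N\le 3k-1$ is insufficient whenever $M\ge2$. If the channels have at most $k$ spikes each and no location is shared by more than $r$ channels, then $N\ge(4r+1)(2k-1)$ suffices, and the order $rk$ is optimal. A null set of locations must be excluded in any bound that is independent of $M$.

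*Index Terms:* Unlabeled sensing, sparsity, sampling, abelian relations.

## I. Introduction

When several moving sources are recorded together, one may know the values measured at each instant without knowing which source produced which value. Koka et al. [1] formalized this as *cross-channel unlabeled sensing*. Their main result [1, Theorem 2] concerns $M$ distinct channels, each a filtered stream of Diracs located off the sampling grid. If there are $K$ distinct locations in total, none of which cancels in the sum of the channels, then $N\ge MK$ samples per channel determine all locations and weights up to a renaming of the channels.

Their proof first recovers all $K$ locations from the sum, and then separates the channels by a pigeonhole argument. Both steps become more expensive as $M$ grows. In contrast, a labeled channel with $k$ spikes needs only $2k$ samples. We show that, for locations in general position, losing the labels raises this number to about $3k$, however many channels there are.

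*Main Contributions:* (i) For $k$ spikes per channel at almost any locations, we prove unique recovery from $N\ge3k+2$ samples, simultaneously for all weights and shufflings. (ii) We show that this fails for $N\le3k-1$. (iii) For unequal spike counts and overlapping supports, we replace $MK$ by $(4r+1)(2k-1)$, where $k$ bounds the spikes per channel and $r$ the channels per location. (iv) We show that the order $rk$ is optimal, and that the genericity of the locations, which [1] does not assume, cannot be dropped. The main result is Theorem 3.

*Organization:* Section II discusses earlier work. Section III proves the uniqueness results for rational functions, and Section IV transfers them to spike trains. Section V concludes.

*Notation:* Calligraphic letters denote sets, and $j$ is the imaginary unit. A subspace of a complex coordinate space is *defined over* a subfield $\mathbb F\subset\mathbb C$ if it has a basis with entries in $\mathbb F$. We use the following standard fact [12, Ch. VIII, §5].

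**(D)** As $\partial$ ranges over the derivations of $\mathbb C$ that vanish on $\mathbb F$, the vectors $(\partial p_1,\dots,\partial p_s)$ form a space whose dimension is the transcendence degree of $p_1,\dots,p_s$ over $\mathbb F$.

## II. Related Work

*Unlabeled Sensing:* Uniqueness for a single shuffled vector was established in [3]. The closest successor to [1] is [2], where each channel lies in its own subspace. Under a rank condition, it requires $N\ge M\max_{m,n}\dim(\mathscr E_m+\mathscr E_n)$, which is $2Mk$ for disjoint supports of size $k$. This is the best earlier bound we know for this setting.

For a known common real subspace of dimension $K$, the problem is that of recovering $M$ points from sorted projections [4], [5]. There, more than $(K-1)\log_2M$ projections are necessary [5]. Moreover, $O(K\log M\log\log M)$ generic ones suffice, as shown in [6] using lemmas of Hair and Sahai, and $K+1$ suffice for almost every signal [7]. These results do not cover unknown supports or uniform sampling. They also need $N\ge K$, whereas our $N$ may be far smaller than $K=Mk$.

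*Continuous-Time Sparse Signal Recovery:* The sampling theory of labeled Dirac streams is due to Vetterli, Marziliano and Blu [8]. The Cauchy form of the samples appears in [1, Lemma 3]. It relates our problem to the reconstruction of algebraic functions from mixed data [9].

*Borrowed Ideas:* The matching graph and the use of algebraic independence come from discrete tomography [4]. Lemma 1 refines the summation step of [1]. Lemma 5 adapts the Castelnuovo-type count by which Bol and Chern bounded the abelian relations of a web; see [10]. Theorem 2 uses a random ordering, as in bounds for contagious sets [11]. Proposition 2 adapts the classical regular polygon example of discrete tomography.

## III. Cross-Channel Unlabeled Sensing of Rational Functions

Fix distinct algebraic numbers $\xi_0,\dots,\xi_{N-1}$, called *nodes*. For $k\ge1$, let $\mathcal R_k$ be the set of functions
$$f(z)=\sum_{i=1}^{s}\frac{c_i}{z-p_i},\qquad 0\le s\le k,$$
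with nonzero complex residues $c_i$ and distinct complex poles $p_i$ that are not nodes. A nonzero function of this form with $s$ poles has at most $s-1$ zeros in $\mathbb C$.

**Definition 1 (Confusable Tuples).** Two tuples in $\mathcal R_k^M$ are *confusable* if their values at each node agree up to a permutation, but neither tuple is a reordering of the other.

**Definition 2 (Generic Poles).** A tuple has *generic poles* if its distinct poles are algebraically independent over $\mathbb Q$.

*Two-Channel:* The obstruction below $3k$ samples already occurs for two channels.

**Proposition 1.** Let the nodes be real and $N\le3k-1$. Split $2k$ algebraically independent real numbers into two sets of size $k$. Then there are $f_1,f_2\in\mathcal R_k$ with exactly these sets of poles such that $(f_1,f_2)$ is confusable with a pair having real poles.

*Proof.* By adding real algebraic nodes, we may assume $N=3k-1$. Split the nodes into sets $\mathcal I$ and $\mathcal J$ of sizes $k$ and $2k-1$. Consider the $6k-2$ equations
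$$g_1=f_1,\ \ g_2=f_2\ \text{ on }\mathcal I,\qquad g_1=f_2,\ \ g_1+g_2=f_1+f_2\ \text{ on }\mathcal J.$$
The $6k$ real unknowns are the residues of $f_1,f_2$ and the residues and poles of $g_1,g_2$.

Let $Q_i$ be the monic polynomial whose roots are the prescribed poles of $f_i$. We have $f_1=f_2$ on $\mathcal J$ exactly when $f_1-f_2$ is a scalar multiple of $\prod_{\xi\in\mathcal J}(z-\xi)/(Q_1Q_2)$. Hence the solutions with $g_i=f_i$ form a line. Fix a nonzero one. All its residues are nonzero.

We linearize at this solution. The first-order variation of $g_i-f_i$ is $P_i/Q_i^2$ with $\deg P_i<2k$. Together with the variations $\dot f_1,\dot f_2$, the polynomials $P_1,P_2$ parametrize all variations of the unknowns. The linearized equations are
$$P_1=P_2=0\ \text{ on }\mathcal I,\qquad P_1Q_2^2+P_2Q_1^2=0\ \text{ on }\mathcal J,\qquad \dot f_2-\dot f_1=P_1/Q_1^2\ \text{ on }\mathcal J.$$
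The first two groups are $4k-1$ equations in $4k$ unknowns. To find their rank, specialize $Q_2$ to vanish at $k$ nodes of $\mathcal J$, and $Q_1$ at the other $k-1$ nodes and at a point outside $\mathcal J$. Then $P_2=0$ and $P_1$ has $2k-1$ prescribed zeros, so the rank is $4k-1$. A maximal minor is therefore a nonzero polynomial in the poles with algebraic coefficients, and it does not vanish at the actual poles. For each $P_1$, the third group has a one-dimensional set of solutions.

The Jacobian thus has a two-dimensional kernel, so it has full rank. By the implicit function theorem, the solutions form a surface near the chosen point. A nearby solution off the line has nonzero residues, has no pole at a node, and satisfies $(g_1,g_2)\ne(f_1,f_2),(f_2,f_1)$. ∎

*Multi-Channel:* Let $(f_m)$ and $(g_m)$ be confusable. Deleting a function common to both preserves confusability, so we may assume that no $f_m$ equals any $g_{m'}$.

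Form a bipartite multigraph $(\mathcal V,\mathcal E)$ with a *left* vertex for each $f_m$ and a *right* vertex for each $g_m$. For every node, insert a perfect matching, labeled by that node, that joins functions with equal values there. Every vertex then has exactly one edge for each node.

In Lemmas 1–6 we assume, toward a contradiction, that

**(H)** $N=3k+2$, and the $f_m$ have $Mk$ distinct, algebraically independent poles.

A vector $L\in\mathbb C^{\mathcal E}$ determines at each vertex $u$ a polynomial $L_u$ of degree less than $N$: its value at $\xi_n$ is the entry of $L$ on the edge at $u$ labeled $\xi_n$.

We give each vertex $u$ exactly $k$ *marks* $\sigma=(u,p_\sigma)$ with distinct points $p_\sigma$. These are the poles of its function, supplemented if necessary by *dummy* marks at algebraic numbers that are not nodes. Put $\varepsilon_\sigma(L)=L_u(p_\sigma)$.

**Lemma 1.** There is a relation $\sum_\sigma a_\sigma\varepsilon_\sigma=0$ on $\mathbb C^{\mathcal E}$ in which $a_\sigma=0$ exactly for the dummy marks.

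*Proof.* Let $\Omega(z)=\prod_n(z-\xi_n)$. If $f=\sum_ic_i/(z-p_i)$ is the function at $u$, Lagrange interpolation gives
$$\sum_n\frac{f(\xi_n)L_u(\xi_n)}{\Omega'(\xi_n)}=-\sum_i\frac{c_i}{\Omega(p_i)}L_u(p_i).$$
Sum over the left vertices and subtract the sum over the right vertices. On the left-hand side, the two contributions of each edge cancel. ∎

For $\mathcal Z\subset\mathcal V$, let $\mathcal E(\mathcal Z)$ be the set of edges with both ends in $\mathcal Z$, and extend vectors in $\mathbb C^{\mathcal E(\mathcal Z)}$ by zero. Let $\Lambda(\mathcal Z)\subset\mathbb C^{\mathcal E(\mathcal Z)}$ be the common kernel of all $\varepsilon_\sigma$. By Lemma 1, $\dim\Lambda(\mathcal V)>MN-2Mk=M(k+2)$. Hence $\mathcal Z=\mathcal V$ satisfies
$$3\dim\Lambda(\mathcal Z)>|\mathcal E(\mathcal Z)|+2|\mathcal Z|.\tag{1}$$
Fix an inclusion-minimal $\mathcal Z$ satisfying (1), with left and right parts $\mathcal Z_L,\mathcal Z_R$, and write $\Lambda=\Lambda(\mathcal Z)$. *Through Lemma 6, vertices, edges and marks are those of the subgraph induced on $\mathcal Z$.*

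For $\mathcal Y\subset\mathcal Z$, let $e(\mathcal Y)$ be the number of edges meeting $\mathcal Y$, and let $d(\mathcal Y)$ be the dimension of the restriction of $\Lambda$ to these edges. The kernel of this restriction is $\Lambda(\mathcal Z\setminus\mathcal Y)$. By minimality,
$$3d(\mathcal Y)>e(\mathcal Y)+2|\mathcal Y|\qquad\text{for all nonempty }\mathcal Y\subset\mathcal Z.\tag{2}$$
Our aim is to find a set that violates (2).

For a single vertex $u$, the polynomials $L_u$ with $L\in\Lambda$ form a space of dimension $d(u)\ge1$. Divide them by their greatest common divisor, and let $\delta_u$ be the largest resulting degree. Let $\beta_u$ be the number of edges at $u$ on which all of $\Lambda$ vanishes. The $L_u$ vanish at the nodes of these edges, at the $N-e(u)$ nodes of the absent edges, and at the $k$ marks. Therefore
$$d(u)\le\delta_u+1\le e(u)-k-\beta_u.\tag{3}$$
The map $z\mapsto[L\mapsto L_u(z)]$ extends to a morphism $\psi_u:\mathbb P^1\to\mathbb P(\Lambda^*)$. It is given by a $d(u)$-dimensional space of binary forms of degree $\delta_u$ with no common zero.

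**Lemma 2.** For every vertex $u$ we have $2d(u)>\delta_u+2$, and $\psi_u$ is birational onto its image.

*Proof.* If $2d(u)\le\delta_u+2$, then (3) gives $2d(u)\le e(u)-k+1\le2k+3$. Thus $d(u)\le k+1$ and $3d(u)\le e(u)+2$, contrary to (2).

In particular $d(u)\ge2$, so the image is an irreducible curve spanning a projective space of dimension $d(u)-1$. Its degree is at least $d(u)-1$. If $\psi_u$ had degree at least two onto its image, we would get $\delta_u\ge2d(u)-2$, which we have just excluded. ∎

The competing functions may reuse true poles, and we treat this possibility first. A *twin* is a pair consisting of a left mark and a right mark with the same point.

**Lemma 3.** Let $\mathcal T$ be a set of twins with distinct points, and let $G_{\mathcal T}\subset\mathbb C^{\mathcal E(\mathcal Z)}$ be the common kernel of their $2|\mathcal T|$ functionals. Then
$$2\dim G_{\mathcal T}+4|\mathcal T|\le N|\mathcal Z_L|+|\mathcal E(\mathcal Z)|.$$

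*Proof.* We use induction on $|\mathcal T|$. If the two functionals of some twin are independent on the common kernel for the other twins, deleting that twin leaves the left-hand side unchanged. So assume that there is no such twin, which includes the case $\mathcal T=\emptyset$.

Take a twin $(u,p),(w,p)$ in $\mathcal T$. The common kernel for the other twins is defined over an algebraically closed field over which $p$ is transcendental, by (H). For $L,\tilde L$ in a basis over that field, the polynomial $L_u\tilde L_w-\tilde L_uL_w$ vanishes at $p$, and is therefore zero. By bilinearity, it is zero for all $L,\tilde L\in G_{\mathcal T}$. Since $\Lambda\subset G_{\mathcal T}$ and $d(u),d(w)\ge1$, it follows that
$$L_u=0\iff L_w=0\qquad(L\in G_{\mathcal T}).\tag{4}$$

Partition $\mathcal Z$ into the classes obtained by linking the two vertices of each twin in $\mathcal T$. For a class $\mathcal C$, let $H_{\mathcal C}$ be the restriction of $G_{\mathcal T}$ to the edges meeting $\mathcal C$, and let $h_{\mathcal C}=\dim H_{\mathcal C}$. By (4), an element of $H_{\mathcal C}$ is determined by its polynomial at any one vertex of $\mathcal C$. In particular $h_{\mathcal C}\le N$. Let $h^0_{\mathcal C}$ be the dimension of the subspace of $H_{\mathcal C}$ vanishing on all edges that leave $\mathcal C$.

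Order the classes. Let $H^-_{\mathcal C}$ and $H^+_{\mathcal C}$ be the subspaces of $H_{\mathcal C}$ vanishing on the edges to earlier and to later classes, respectively. Imposing vanishing on one class after another shows that $\dim G_{\mathcal T}\le\sum\dim H^-_{\mathcal C}$. The reverse order gives $\dim G_{\mathcal T}\le\sum\dim H^+_{\mathcal C}$. Since $\dim(H^-_{\mathcal C}\cap H^+_{\mathcal C})=h^0_{\mathcal C}$,
$$2\dim G_{\mathcal T}\le\sum_{\mathcal C}(h_{\mathcal C}+h^0_{\mathcal C}).\tag{5}$$

Fix a class with $m_L$ left vertices, $m_R$ right vertices and $\theta$ twins from $\mathcal T$, and drop the subscript $\mathcal C$. Note that $\theta\le k\min(m_L,m_R)$. We claim that
$$h+h^0+3\theta\le m_LN+m_Rh.\tag{6}$$

- If the class is a single vertex, then $h^0=\theta=0$ and $h\le N$.
- If $m_R\ge2$, use $h^0\le h$ and $3\theta\le m_LN$.
- If $m_R=1$ and $m_L\ge2$, use $h^0\le N$ and $3\theta\le N$.
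- If $m_L=m_R=1$, let $\ell$ edges join the two vertices $u,w$. Their functions differ, and the difference has at most $2k-\theta$ poles, so $\ell\le2k-\theta$. A vector counted by $h^0$ has $L_u=L_w$, and this polynomial vanishes at $N-\ell$ nodes and at $\theta$ further points. Hence $h^0\le\max(0,\ell-\theta)\le2k-2\theta$, and $h^0+3\theta\le3k\le N$.

This proves (6). A right vertex $w$ of the class carrying $\theta_w$ marks from $\mathcal T$ satisfies $h\le e(w)-\theta_w$, by counting zeros as in (3). Thus $m_Rh+\theta\le\sum_we(w)$, and (6) yields
$$h+h^0+4\theta\le m_LN+\sum_{w\in\mathcal C\cap\mathcal Z_R}e(w).$$
Summing over the classes and using (5) completes the proof. ∎

Next we extract a relation that involves few marks compared with its number of free parameters.

**Lemma 4.** There are an algebraically closed field $\mathbb F\subset\mathbb C$, a space $G$ defined over $\mathbb F$ with $\Lambda\subset G\subset\mathbb C^{\mathcal E(\mathcal Z)}$, and a nonempty set $\mathcal B$ of marks with the following properties. Here $\tau(\cdot)$ is the transcendence degree over $\mathbb F$ of the points of a set of marks.

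1. There is a relation $\sum_{\sigma\in\mathcal B}b_\sigma\varepsilon_\sigma=0$ on $G$ with all $b_\sigma\ne0$.
2. $|\mathcal B|\le2\tau(\mathcal B)$, and $|\mathcal B'|<2\tau(\mathcal B')$ for every nonempty $\mathcal B'\subsetneq\mathcal B$.
3. The functionals $\varepsilon_\sigma$, $\sigma\in\mathcal B$, have rank at least $|\mathcal B|-1$ on $\mathbb C^{\mathcal E(\mathcal Z)}$.
4. $\mathcal B$ contains no twin.

*Proof.* Let $\mathcal T$ be a maximal set of twins with distinct points, and let $\mathbb F_0$ be the algebraic closure of the field generated by these points. It contains the points of all twins and all dummy marks. Let $G_0\subset G_{\mathcal T}$ be the common kernel for the marks with points in $\mathbb F_0$, and let $\mathcal P$ be the set of remaining marks.

For $\mathcal S\subset\mathcal P$, let $\rho(\mathcal S)$ be the rank of its functionals on $G_0$, and let $\tau_0(\mathcal S)$ be the transcendence degree of its points over $\mathbb F_0$. Then $\rho(\mathcal P)=\dim G_0-\dim\Lambda$, and $\tau_0(\mathcal P)\ge k|\mathcal Z_L|-|\mathcal T|$ by (H). Also
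$$|\mathcal E(\mathcal Z)|\le N\min(|\mathcal Z_L|,|\mathcal Z_R|)\le(N-4)|\mathcal Z_L|+4|\mathcal Z_R|.$$
Lemma 3 and (1) now give
$$6\rho(\mathcal P)<3N|\mathcal Z_L|+|\mathcal E(\mathcal Z)|-4|\mathcal Z|-12|\mathcal T|\le(4N-8)|\mathcal Z_L|-12|\mathcal T|\le12\,\tau_0(\mathcal P).$$

Call $\mathcal S\subset\mathcal P$ *cyclic* if it is the support of a linear relation among the functionals on $G_0$. The empty set is cyclic, unions of cyclic sets are cyclic, and $\mathcal P$ is cyclic by Lemma 1. Choose a minimal cyclic $\mathcal S$ with $\rho(\mathcal S)<2\tau_0(\mathcal S)$. It is nonempty. Let $\mathcal S'$ be a maximal cyclic proper subset of $\mathcal S$, and put $\mathcal D=\mathcal S\setminus\mathcal S'$.

By maximality of $\mathcal S'$, a relation supported in $\mathcal S$ involves either all of $\mathcal D$ or none of it. The restrictions of these relations to $\mathcal D$ therefore form a one-dimensional space. Consequently every subset of $\mathcal D$ has property 3, and
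$$|\mathcal D|-1=\rho(\mathcal S)-\rho(\mathcal S')<2\big(\tau_0(\mathcal S)-\tau_0(\mathcal S')\big),$$
where the inequality uses the minimality of $\mathcal S$. Hence there is a minimal nonempty $\mathcal B\subset\mathcal D$ with
$$|\mathcal B|\le2\big(\tau_0(\mathcal S)-\tau_0(\mathcal S\setminus\mathcal B)\big).$$

Let $\mathbb F$ be the algebraic closure of the field generated by $\mathbb F_0$ and the points of $\mathcal S\setminus\mathcal B$. Let $G\subset G_0$ be the common kernel for $\mathcal S\setminus\mathcal B$. Property 1 holds because $\mathcal S$ is cyclic, and property 4 because $\mathcal B\subset\mathcal P$. The last display says that $|\mathcal B|\le2\tau(\mathcal B)$. For nonempty $\mathcal B'\subsetneq\mathcal B$, minimality gives $|\mathcal B\setminus\mathcal B'|>2(\tau(\mathcal B)-\tau(\mathcal B'))$. Subtracting proves property 2. ∎

**Lemma 5.** The set $\mathcal B$ satisfies $|\mathcal B|=2$ and $\tau(\mathcal B)=1$.

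*Proof.* Suppose not. By property 2, either $|\mathcal B|=\tau(\mathcal B)=1$ or $\tau(\mathcal B)\ge2$. Let $\mathcal Y$ be the set of vertices carrying a mark of $\mathcal B$. For $\sigma=(u,p_\sigma)$, write $L_\sigma$ for $L_u$.

Let $W\subset\mathbb C^{\mathcal B}$ consist of the vectors $(\partial p_\sigma)_\sigma$, where $\partial$ is a derivation vanishing on $\mathbb F$. By (D), the projection of $W$ to any $\mathcal B'\subset\mathcal B$ has dimension $\tau(\mathcal B')$. In particular, no coordinate vanishes on $W$. For $i\ge1$, put
$$D_i=\Big\{c\in\mathbb C^{\mathcal B}:\ \sum_\sigma c_\sigma y_\sigma^i=0\ \text{ for all }y\in W\Big\}.$$

Apply $\partial$ a total of $i$ times to the relation in property 1, evaluated at a vector $L\in G$ with entries in $\mathbb F$. This gives
$$\sum_{\sigma\in\mathcal B}\Big(b_\sigma(\partial p_\sigma)^iL_\sigma^{(i)}(p_\sigma)+\sum_{s<i}\gamma_{\sigma s}L_\sigma^{(s)}(p_\sigma)\Big)=0,$$
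with coefficients $\gamma_{\sigma s}$ independent of $L$. The identity is linear in $L$, so it holds on all of $G$.

Thus, if $L\in\Lambda$ and every $L_\sigma$ vanishes to order at least $i$ at $p_\sigma$, then $(b_\sigma L_\sigma^{(i)}(p_\sigma))_\sigma\in D_i$. Every $L\in\Lambda$ vanishes to order at least one, and order $N$ forces $L_u=0$ for all $u\in\mathcal Y$. Filtering $\Lambda$ by the order of vanishing, we obtain
$$d(\mathcal Y)\le\sum_{i\ge1}\dim D_i.$$

We bound the terms in turn.

- We have $\dim D_1=|\mathcal B|-\tau(\mathcal B)\le|\mathcal B|/2$.
- Let $0\ne c\in D_2$ have support $\mathcal B'$. The projection of $W$ to $\mathcal B'$ is totally isotropic for a nondegenerate quadratic form, so $2\tau(\mathcal B')\le|\mathcal B'|$. Property 2 forces $\mathcal B'=\mathcal B$. Every nonzero element of $D_2$ thus has full support, and $\dim D_2\le1$.
- Let $c\in D_i$ with $i\ge3$. If $|\mathcal B|=1$, then $c=0$. Otherwise $\tau(\mathcal B)\ge2$, so for each $\sigma$ there is $y\in W$ with $y_\sigma\ne0$ and some other coordinate zero. By polarization, $(c_{\sigma'}y_{\sigma'}^{i-2})_{\sigma'}\in D_2$. This vector lacks full support, so it is zero. Hence $c_\sigma=0$, and $D_i=0$.

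It follows that $2d(\mathcal Y)\le|\mathcal B|+2$.

The functionals of $\mathcal B$ involve only edges meeting $\mathcal Y$, and they vanish on $\Lambda$. So property 3 gives $d(\mathcal Y)\le e(\mathcal Y)-|\mathcal B|+1$, and therefore $3d(\mathcal Y)\le e(\mathcal Y)+3$. This contradicts (2) if $|\mathcal Y|\ge2$. If $|\mathcal Y|=1$, then $|\mathcal B|\le k$, and (3) gives $d(\mathcal Y)\le e(\mathcal Y)-|\mathcal B|$. Then $3d(\mathcal Y)\le e(\mathcal Y)+2$, again contrary to (2). ∎

**Lemma 6.** The case $|\mathcal B|=2$, $\tau(\mathcal B)=1$ is also impossible.

*Proof.* Write $\mathcal B=\{(u,p),(w,q)\}$. Both $p$ and $q$ are transcendental over $\mathbb F$, and $\Phi(p,q)=0$ for an irreducible $\Phi\in\mathbb F[x,y]$ involving both variables. As $\mathbb F$ is algebraically closed, $\Phi$ remains irreducible over $\mathbb C$.

By property 1, for $L,\tilde L\in G$ with entries in $\mathbb F$, the polynomial
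$$L_u(x)\tilde L_w(y)-\tilde L_u(x)L_w(y)$$
vanishes at $(p,q)$, so it is divisible by $\Phi$. By bilinearity this holds for all $L,\tilde L\in\Lambda$. Hence $\psi_u(x)=\psi_w(y)$ on the curve $\Phi=0$, and the two morphisms have the same image.

By Lemma 2, there is a Möbius transformation $\varphi$ with $\psi_u=\psi_w\circ\varphi$. The equation $y=\varphi(x)$ holds at all but finitely many points of the curve $\Phi=0$, hence at all of them, so $q=\varphi(p)$. Since the images coincide,
$$d(u)=d(w)=d(\{u,w\})=:d,\qquad\delta_u=\delta_w=:\delta.$$
If $u=w$, then $\varphi$ is the identity and the two marks coincide. So $u\ne w$.

Let $\ell$ edges join $u$ and $w$, and let $\beta$ be the number of these on which $\Lambda$ vanishes. We claim that some integer $s\ge0$ satisfies
$$\ell\le\beta+3s+2,\qquad d\le\delta+1-s.\tag{7}$$
If $\ell=0$, take $s=0$. Otherwise $u$ and $w$ lie on opposite sides, so $p\ne q$ by property 4. Then $\varphi$ is not the identity and has at most two fixed points.

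If $\xi$ labels a joining edge on which $\Lambda$ does not vanish, then $\psi_w(\xi)=\psi_u(\xi)=\psi_w(\varphi(\xi))$. At least $\ell-\beta-2$ such nodes are not fixed by $\varphi$. Each of the corresponding pairs $\{\xi,\varphi(\xi)\}$ meets at most two others. We can therefore choose $s$ disjoint pairs with $3s\ge\ell-\beta-2$.

Each chosen pair gives a linear relation between the values at its two points, satisfied by all the forms defining $\psi_w$. Evaluations at up to $\delta+1$ distinct points are independent on the binary forms of degree $\delta$. Hence
$$d\le\delta+1-\min\big(s,\lfloor(\delta+1)/2\rfloor\big).$$
Since $2d>\delta+2$, the minimum must be $s$. This proves (7).

By (3) and (7), the number $d+\beta+s$ is at most each of $e(u)-k$, $e(w)-k$ and $N-k$. Adding these three bounds gives
$$3d\le e(u)+e(w)+2-3\beta-3s\le e(u)+e(w)-\ell+4=e(\{u,w\})+4,$$
contrary to (2). ∎

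We have reached the main result of this section.

**Theorem 1 (Disjoint Poles).** Let $f_1,\dots,f_M\in\mathcal R_k$ have $Mk$ distinct, generic poles. If $N\ge3k+2$, then $(f_m)$ is not confusable with any tuple in $\mathcal R_k^M$.

*Proof.* Suppose it is. After deleting common functions and discarding all but $3k+2$ nodes, we are in situation (H). Lemma 4 then provides a set $\mathcal B$, which Lemmas 5 and 6 exclude. ∎

A shorter argument handles arbitrary patterns of poles, with a larger constant.

**Theorem 2 (Shared Poles).** Let $f_1,\dots,f_M\in\mathcal R_k$ have generic poles, each belonging to at most $r\ge1$ of the functions. If $N\ge(4r+1)(2k-1)$, then $(f_m)$ is not confusable with any tuple in $\mathcal R_k^M$.

*Proof.* We first observe that if $f\in\mathcal R_k$ has $s$ poles, then its poles and residues are algebraic over the field generated by its values at any $2s$ nodes. Indeed, if a derivation $\partial$ kills these values, then
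$$\sum_i\Big(\frac{\partial c_i}{z-p_i}+\frac{c_i\,\partial p_i}{(z-p_i)^2}\Big)$$
vanishes at $2s$ nodes. Its numerator has degree less than $2s$, so all $\partial c_i$ and $\partial p_i$ are zero, and (D) applies.

Suppose there is a confusable tuple. Delete common functions and form the multigraph $(\mathcal V,\mathcal E)$. Any two vertices are joined by at most $\kappa=2k-1$ edges. Let $K_u$ be the number of poles at the left vertex $u$. Not all $K_u$ are zero, since otherwise the functions on both sides would all be zero.

Order the left vertices uniformly at random. Let $\mathbb F_u$ be the algebraic closure of the field generated by the poles and residues at the vertices preceding $u$. Call an edge from $u$ to $w$ *known* if more than $\kappa$ edges join $w$ to vertices preceding $u$. By the observation, the common function value on a known edge lies in $\mathbb F_u$.

Fix an edge from $u$ to $w$. Suppose $w$ has $D$ other neighbors, joined to it by $N'\ge N-\kappa\ge4r\kappa$ edges. Let $S_i$ count the edges from $w$ to the first $i$ of them, and let $\nu$ be the first index with $S_\nu>\kappa$. Then $S_\nu\le2\kappa<N'$, so $\nu<D$. The averages $(N'-S_i)/(D-i)$, $0\le i<D$, form a martingale. Optional stopping and Jensen's inequality give
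$$\frac{N'}{D}=\mathbb E\,\frac{N'-S_\nu}{D-\nu}\ge\frac{N'-2\kappa}{D-\mathbb E\nu},\qquad\text{so}\qquad\mathbb E\nu\le\frac{2\kappa D}{N'}\le\frac D{2r}.$$
The number of these neighbors preceding $u$ is uniform on $\{0,\dots,D\}$ and independent of their relative order. The edge is therefore unknown with probability $\mathbb E\nu/(D+1)<1/(2r)$.

Suppose $y_u$ edges at $u$ are unknown. By the observation, the transcendence degree over $\mathbb F_u$ of the poles and residues at $u$ is at most
$$\max\big(0,\,2K_u-(N-y_u)\big)\le2K_u\,y_u/N.$$
Sum over $u$ and take expectations. The poles and residues of all left vertices then have transcendence degree less than $\sum_uK_u/r$. But they include at least $\sum_uK_u/r$ algebraically independent poles, a contradiction. ∎

## IV. Recovery of Shuffled Sparse Signals

### A. Sparse Signal Model

We use the model of [1]. Channel $m$ is a vector $\boldsymbol x_m\in\mathbb C^N$ with
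$$[\operatorname{DFT}_N(\boldsymbol x_m)]_\ell=\sum_{i=1}^{K_m}a_{mi}v_{mi}^\ell,\qquad v_{mi}=e^{-j2\pi t_{mi}},\qquad0\le\ell<N.\tag{8}$$
The weights $a_{mi}\in\mathbb C$ are nonzero. The locations $t_{mi}\in[0,1)$ are distinct within each channel and lie off the grid, meaning $v_{mi}^N\ne1$. The signal is *$k$-sparse* if $K_m\le k$ for all $m$.

We observe the matrix $(\boldsymbol x_1\cdots\boldsymbol x_M)$ after each row has been permuted in an unknown way. A $k$-sparse signal is *uniquely recoverable* if every $k$-sparse signal (8) consistent with the observations has the same locations and weights, up to a renaming of the channels.

**Definition 3 (Generic Locations).** The locations of a signal are *generic* if the distinct numbers among the $v_{mi}$ are algebraically independent over $\mathbb Q$.

Almost every choice of the $K$ distinct locations is generic. Indeed, there are countably many nonzero polynomials over $\mathbb Q$, and each vanishes only on a null subset of the torus. The exceptional set does not depend on $N$, the weights or the shuffling. Competing signals are not required to be generic.

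### B. Shuffled Sparse Signal Recovery

Take the nodes $\xi_n=e^{-j2\pi n/N}$. Inverting (8) and summing the geometric series gives
$$x_{mn}=\xi_nf_m(\xi_n),\qquad f_m(z)=\sum_{i=1}^{K_m}\frac{a_{mi}(1-v_{mi}^N)/N}{z-v_{mi}}.\tag{9}$$
Thus $k$-sparse channels correspond bijectively to the functions in $\mathcal R_k$ with poles on the unit circle. Unique recovery fails exactly when $(f_m)$ is confusable with another tuple of such functions.

**Theorem 3 (Main Result).** Let $M,k\ge1$, and fix generic locations for a $k$-sparse $M$-channel signal.

**(a)** If every channel has $k$ spikes, the supports are disjoint and $N\ge3k+2$, then the signal is uniquely recoverable for all nonzero weights and all shufflings.

**(b)** If every channel has $k$ spikes, the supports are disjoint, $M\ge2$ and $N\le3k-1$, then there are nonzero weights for which the signal is not uniquely recoverable.

**(c)** If every location belongs to at most $r$ channels and $N\ge(4r+1)(2k-1)$, then the signal is uniquely recoverable for all nonzero weights and all shufflings.

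*Proof.* By (9), parts (a) and (c) follow from Theorems 1 and 2.

For (b), choose a root of unity $\eta$ that is not a node. The map $s\mapsto\eta(s-j)/(s+j)$ takes $\mathbb R$ bijectively onto the unit circle without $\eta$. The nodes correspond to real algebraic numbers $s_n$, and the $v_{mi}$ correspond to algebraically independent real numbers. If $p$ corresponds to $v$, then
$$\frac1{\xi_n-v}=\frac{s_n+j}{2j\eta}\cdot\frac{p+j}{s_n-p}.$$
The first factor is common to all channels, and $p+j$ can be absorbed into the weight. Proposition 1 therefore gives weights for the first two channels and a confusable pair with poles on the unit circle. Append the remaining channels, with any nonzero weights, to both pairs. ∎

Part (c) requires neither distinct channels nor the absence of cancellation in their sum. Finally, we show that the factor $r$ and the genericity assumption are both needed.

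**Proposition 2.**

**(a)** Let $k\ge2$, $M=r$ and $N=r(k-1)$. For any $k$ off-grid locations shared by all channels, there are nonzero weights for which unique recovery fails.

**(b)** Let $k$ be even and $N=Mk/2$. There is a signal with $k$ spikes per channel and disjoint off-grid supports that is not uniquely recoverable.

*Proof.* Let $\zeta=e^{j2\pi/M}$.

For (a), let $Q$ be the monic polynomial whose roots are the $k$ given poles. Put $f_m=\zeta^mz^{k-1}/Q$ and $g_m=\zeta^m/Q$. At each node, $z^{k-1}$ is a power of $\zeta$, so the two tuples are confusable.

For (b), take algebraically independent $\alpha_1,\alpha_2$ on the unit circle, and put
$$R(y)=\frac{y}{(y-\alpha_1)(y-\alpha_2)},\qquad f_m(z)=R(\zeta^mz^{k/2}),\qquad g_m(z)=R(\zeta^mz^{-k/2}).$$
Each $f_m$ and $g_m$ vanishes at infinity and has exactly $k$ poles, all simple and on the unit circle. These $2Mk$ poles are distinct and transcendental. At each node, $z^{k/2}$ is a power of $\zeta$, so both tuples take the values $R(\zeta),\dots,R(\zeta^M)$ in some order. ∎

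## V. Conclusion

For $k$ spikes per channel at generic locations, the number of samples that guarantees recovery from shuffled data lies between $3k$ and $3k+2$ for every $M\ge2$. The earlier sufficient conditions were $M^2k$ in [1] and $2Mk$ in [2]. When locations are shared, the required number has order $rk$.

We have not determined which of the three values is the exact threshold, nor the best constant for unequal spike counts or shared locations. Our results concern uniqueness from noiseless data. Stability under noise and efficient reconstruction near the threshold remain open.
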